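# On the Optimal Complexity of Convex Minimization with a Moving Smooth Block, with Applications to Piecewise Smooth and Composite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence rate of alternating minimization is governed by the smoother of two fixed blocks of variables. We study convex problems in which the smooth block is unknown and changes from point to point, and only values and subgradients are available. If this block has codimension $k\ge1$ and smoothness constant $L$, we show that an $\varepsilon$-optimal solution can be found with $O(k\ln(2GR/\varepsilon)+\sqrt{kLR^2/\varepsilon})$ oracle calls in any dimension. Here $G$ bounds the subgradients and $R$ is the diameter of the domain. The bound is optimal up to an absolute constant. In particular, for large $N$, the optimal error after $N$ calls for a maximum of $k$ smooth convex functions is of order $kLR^2/N^2$. For functions with $k$ unknown smooth pieces and quadratic growth $\mu$, the best known complexity $O(k\sqrt{L/\mu}\,\ln(1/\varepsilon))$ improves to $O((k+\sqrt{kL/\mu})\ln(1/\varepsilon))$. The factor $\sqrt{k}$ is necessary even for randomized methods. We conclude with applications to composite models, sums of norms and eigenvalue minimization.

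## 1 Introduction and Problem Formulation

We study the problem

$$\min_{x\in\mathbb R^n}\{H(x)\equiv f(x)+g(x)\} \tag{1.1}$$

under the following assumptions.

**[A]** The function $g:\mathbb R^n\to(-\infty,\infty]$ is closed, proper, convex and known to the method. Its domain has diameter at most $R$.

**[B]** The function $f:\mathbb R^n\to\mathbb R$ is convex. It is accessed only through an oracle that returns $f(x)$ and one subgradient at $x$. Subgradients at points of $\operatorname{dom}g$ have norm at most $G$.

**[C]** There are an integer $k\ge0$ and constants $L,M\ge0$ with the following property. For every $x\in\operatorname{dom}g$ and $\rho>0$ there exist a subspace $U$ of codimension at most $k$ and a vector $a$ such that

$$f(x+u)\le f(x)+\langle a,u\rangle+\frac L2\rho^2+M\rho\qquad\text{for all }u\in U,\ \|u\|\le\rho. \tag{1.2}$$

We call $U$ the *smooth block*. It may depend arbitrarily on $x$ and $\rho$, and it is never revealed to the method. The main case is $M=0$. We write $d=k+1$, and denote the optimal value and optimal set by $H^*$ and $X^*$. The last assumption is vacuous when $\mu=0$.

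**[D]** For some $\mu\ge0$ and all $x$, $\;H(x)-H^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$.

Assumption [C] is motivated by Beck's analysis of alternating minimization [1]. There $x=(y,z)$, and an $O(1/N)$ rate follows from the descent lemma in the $y$-block alone, however large the curvature in $z$ may be. That descent lemma is (1.2) with a fixed and known subspace. Diakonikolas and Orecchia [6] later obtained accelerated rates that also ignore the least smooth block. These methods need to know the splitting and to minimize exactly over a block, and the analysis in [1] requires the nonsmooth terms to be separable.

Many nonseparable nonsmooth functions also have a smooth block, but it moves. The basic example is

$$f=\max\{f_0,f_1,\dots,f_k\}, \tag{1.3}$$

where each $\nabla f_j$ is $L$-Lipschitz. The descent lemma for each $f_j$ gives (1.2) with $M=0$, $a=\nabla f_0(x)$ and

$$U=\{u:\langle\nabla f_j(x)-\nabla f_0(x),u\rangle=0,\ j=1,\dots,k\}.$$

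We ask whether the smooth block still determines the rate, and what its motion costs. We prove that (1.1) can be solved to accuracy $\varepsilon$ with

$$O\left(d\ln\frac{2GR}{\varepsilon}+\sqrt{\frac{dLR^2}{\varepsilon}}+\frac{M^2R^2}{\varepsilon^2}\right) \tag{1.4}$$

oracle calls, and that all three terms are necessary.

The splitting of a nonsmooth function into smooth and nonsmooth directions underlies $\mathcal{VU}$-theory [11]. Han and Lewis [9] and Davis and Jiang [5] used structure of this kind to obtain local linear or nearly linear convergence. For (1.3), Nesterov's minimax method [15, Section 2.3] needs $O(\sqrt{LR^2/\varepsilon})$ iterations, but each one uses all $d$ gradients.

The closest results concern functions with $d$ unknown smooth pieces and quadratic growth. Zhang and Sra [20] proved a global bound of $O(d^2(L/\mu)\ln(1/\varepsilon))$ subgradient calls. Lin and Zhang [13] improved it to $O(d\sqrt{L/\mu}\,\ln(1/\varepsilon))$, which is the best bound we know of. Our bound is smaller by a factor $\sqrt d$ when $L/\mu\ge d$, and it also covers functions with infinitely many pieces.

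Fomin and Gasnikov [7] obtained a bound of the form $O((m+\sqrt{mL/\mu})\ln(1/\varepsilon))$ for saddle-point problems with an explicit $m$-dimensional dual block. Their oracle is different: on (1.3), it returns any requested convex combination of the component gradients.

Section 2 introduces a proximal bundle subproblem whose unknown is an ellipsoid. It combines the proximal bundle method [10] with the method of inscribed ellipsoids [18], and a similar regularizer is used in confidence-weighted learning [4]. Section 3 places this subproblem in an accelerated inexact proximal point scheme [2, 8, 17], with a proximal parameter of order $L/d$ as in Catalyst [12]. Two facts then give (1.4). The error of each accepted step is bounded by a trace identity that involves no logarithm, and the volume spent on learning the nonsmooth directions telescopes over the whole run. Section 4 proves the lower bound, and Section 5 contains the applications.

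## 2 Mathematical Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\ln_+t=\max\{\ln t,0\}$. Constants in complexity bounds are absolute.

### 2.1 Cuts along the smooth block

An oracle call at $y\in\operatorname{dom}g$ yields a *cut*: an affine function $\ell\le f$ with $\ell(y)=f(y)$ and slope of norm at most $G$. Along the smooth block, all cuts that are accurate at $x$ have nearly the same slope.

**Lemma 2.1.** *Let $x\in\operatorname{dom}g$ and $\sigma>0$, and take $U,a$ from* [C] *with $\rho=2\sigma$. If $\ell$ is a cut with slope $a_\ell$, then*

$$\langle a_\ell-a,\sigma u\rangle\le\tfrac12\big(f(x)-\ell(x)\big)+L\sigma^2+M\sigma\qquad\text{for all }u\in U,\ \|u\|\le1 .$$

*Proof.* We have

$$\ell(x)+2\langle a_\ell,\sigma u\rangle\le f(x+2\sigma u)\le f(x)+2\langle a,\sigma u\rangle+2L\sigma^2+2M\sigma.\qquad\square$$

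### 2.2 The ellipsoidal proximal subproblem

A *bundle* is a finite nonempty set of cuts $\ell_i$ with slopes $a_i$. Put $q_i=(a_i,-1)\in\mathbb R^{n+1}$, and let $P:\mathbb R^{n+1}\to\mathbb R^n$ delete the last coordinate. For an invertible matrix $B$ of order $n+1$, define

$$\psi(B)=\tfrac12\|PB\|_F^2-\ln|\det B|-\tfrac n2 .$$

Given a center $c\in\mathbb R^n$ and parameters $\lambda,\theta>0$, set

$$\sigma=\sqrt{\theta/\lambda},\qquad\gamma=\sigma/\theta=1/\sqrt{\lambda\theta},$$

and consider

$$\begin{aligned}V=\min_{x,r,B}\quad&r+g(x)+\tfrac\lambda2\|x-c\|^2+\theta\psi(B)\\ \text{s.t.}\quad&\ell_i(x)+\sigma\|B^Tq_i\|\le r\quad\text{for all }i.\end{aligned} \tag{2.1}$$

The constraints say that the ellipsoid $\{(x,r)+\sigma Bv:\|v\|\le1\}$ lies above every cut. The problem depends on $B$ only through $BB^T$. We may therefore restrict $B$ to be symmetric positive definite, and then (2.1) is convex.

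Let $t_1,\dots,t_n$ be the norms of the first $n$ rows of $B$. Replacing the last row by $q_i^TB$ preserves $|\det B|$, so Hadamard's inequality gives

$$\psi(B)\ge-\ln\|B^Tq_i\|+\sum_{j=1}^n\left(\tfrac12t_j^2-\ln t_j-\tfrac12\right)\ge-\ln\|B^Tq_i\|. \tag{2.2}$$

It follows that on a feasible sublevel set of (2.1), the triple $(x,r,B)$ is bounded and $|\det B|$ is bounded away from zero. Hence the minimum is attained.

### 2.3 Duality

For a probability vector $p$ on the bundle, let $\ell_p=\sum_ip_i\ell_i$ and

$$D(p;c,\lambda)=\min_x\Big\{\ell_p(x)+g(x)+\tfrac\lambda2\|x-c\|^2\Big\},\qquad K(p;\gamma)=\inf_B\Big\{\gamma\sum_ip_i\|B^Tq_i\|+\psi(B)\Big\}.$$

The function $K$ does not involve $c$ and is nondecreasing in $\gamma$. Weak duality gives

$$V\ge D(p;c,\lambda)+\theta K(p;\gamma)\qquad\text{for every }p. \tag{2.3}$$

Slater's condition holds because $r$ can be increased. Thus an optimal triple $(x,r,B)$ has a multiplier vector $p$ for which (2.3) is an equality, $x$ attains $D$, $B$ attains $K$, and

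$$r-\ell_p(x)=\sigma\sum_ip_i\|B^Tq_i\|. \tag{2.4}$$

## 3 Convergence Analysis

### 3.1 The method

Let $0<\varepsilon\le GR$, $J=\lceil\log_2(2GR/\varepsilon)\rceil$ and $\bar\lambda=\max\{L/d,\ \varepsilon/R^2\}$. For $j\ge0$ put

$$\Delta_j=2^{1-j}GR,\qquad R_j=\min\Big\{R,\sqrt{2\Delta_j/\mu}\Big\},$$

with $R_j=R$ if $\mu=0$, and define

$$T_j=\left\lceil\max\left\{\sqrt{\frac{8\bar\lambda R_j^2}{\Delta_j}},\ \frac{192M^2R_j^2}{d\Delta_j^2}\right\}\right\rceil,\qquad\theta_j=\frac{\Delta_j}{24dT_j},\qquad\lambda_j=\max\left\{\bar\lambda,\frac{M^2}{d^2\theta_j}\right\}.$$

> **The Ellipsoidal Proximal Bundle Method**
>
> **Initialization:** Obtain a cut $\ell_0$ at any point of $\operatorname{dom}g$. Let the bundle be $\{\ell_0\}$, and choose $\bar x_0\in\operatorname{argmin}(\ell_0+g)$.
>
> **Stage $j$ ($j=0,\dots,J-1$):** Set $x_0=c_1=\bar x_j$. For $t=1,\dots,T_j$:
>
> 1. Solve (2.1) with $(c,\lambda,\theta)=(c_t,\lambda_j,\theta_j)$, and call the oracle at the resulting $x$.
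> 2. *Null step.* If $f(x)\ge r$, add the new cut to the bundle and return to 1.
> 3. *Serious step.* Otherwise set $x_t=x$ and $c_{t+1}=x_t+\frac{t-1}{t+2}(x_t-x_{t-1})$.
>
> Set $\bar x_{j+1}=x_{T_j}$, and keep the bundle.
>
> **Output:** $\bar x_J$.

The sequence $T_j$ is nondecreasing. Hence $\theta_j$ decreases, while $\lambda_j$ and $\gamma_j=(\lambda_j\theta_j)^{-1/2}$ are nondecreasing. In every stage $\lambda\ge L/d$ and $\lambda\theta\ge M^2/d^2$, so

$$L\sigma^2+M\sigma\le2d\theta. \tag{3.1}$$

The definition of $T_j$ also gives

$$T_j^2\ge8\lambda_jR_j^2/\Delta_j. \tag{3.2}$$

### 3.2 Null steps and serious steps

The first lemma is a regularized counterpart of the volume reduction in the method of inscribed ellipsoids. Its constant does not depend on the size of the subgradients.

**Lemma 3.1.** *Every null step increases the optimal value of (2.1) by at least $\theta/12$.*

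*Proof.* Let $(x,r,B)$ and $(x',r',B')$ be optimal before and after the step, with values $V$ and $V'$. By the polar decomposition of $B^{-1}B'$, we may assume that $B'=BS$ with $S$ symmetric positive definite. Define $v$ by $(x'-x,r'-r)=\sigma Bv$, and put

$$E=S-I,\qquad C=B^TP^TPB\succeq0,\qquad b_i=B^Tq_i .$$

Feasibility of the new triple reads

$$\ell_i(x)-r+\sigma\big(\langle b_i,v\rangle+\|Sb_i\|\big)\le0 .$$

The new cut has $\ell_i(x)\ge r$, and therefore

$$\|v\|\ge\lambda_{\min}(S). \tag{3.3}$$

For an old cut that is active at $(x,r,B)$ we have $\ell_i(x)-r=-\sigma\|b_i\|$. We call $b=b_i/\|b_i\|$ an *active direction*. It satisfies

$$\langle b,v\rangle\le1-\|Sb\|\le-b^TEb. \tag{3.4}$$

Let

$$\Lambda=\theta^{-1}\big[r'+g(x')-r-g(x)+\lambda\langle x-c,x'-x\rangle\big],\qquad\chi=\operatorname{tr}E-\ln\det S .$$

Expanding the objective and using $\lambda\sigma^2=\theta$, we get

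$$\frac{V'-V}\theta=\Lambda+\operatorname{tr}\big((C-I)E\big)+\tfrac12v^TCv+\tfrac12\operatorname{tr}(ECE)+\chi. \tag{3.5}$$

Call a symmetric matrix $X$ *admissible* if $\langle b,v\rangle+b^TXb\le0$ for all active directions $b$. For such $X$ and small $t>0$, the center $(x,r)+t\sigma Bv$ and the matrix $B(I+tX)$ satisfy the old constraints after $r$ is increased by $O(t^2)$. Optimality of $(x,r,B)$ and convexity of $g$ then give

$$\Lambda+\operatorname{tr}\big((C-I)X\big)\ge0. \tag{3.6}$$

By (3.4), $X=E$ is admissible, so $(V'-V)/\theta\ge\chi$. Note that $\chi$ is the sum of $s-1-\ln s$ over the eigenvalues $s$ of $S$. If some eigenvalue lies outside $[\frac12,\frac32]$, then $\chi\ge\frac1{12}$ and we are done.

Otherwise $\|v\|\ge\frac12$ by (3.3). Also $\chi\ge\frac13\|E\|_F^2$, because $s-1-\ln s\ge\frac13(s-1)^2$ on $(0,\frac32]$. Let $\hat v=v/\|v\|$ and

$$X=E+\tfrac1{12}\hat v\hat v^T-\tfrac13E^2 .$$

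We check that $X$ is admissible. Let $b$ be an active direction and $y=-b^TEb$. By (3.4), $-1\le\langle b,\hat v\rangle\le y/\|v\|$. The function $\xi\mapsto\|v\|\xi+\xi^2/12$ increases on $[-1,\infty)$, so

$$\langle b,v\rangle+\tfrac1{12}\langle b,\hat v\rangle^2\le y+\frac{y^2}{12\|v\|^2}\le-b^TEb+\tfrac13b^TE^2b,$$

as required. Since $\operatorname{tr}(CE^2)\ge0$, inequality (3.6) yields

$$\Lambda+\operatorname{tr}\big((C-I)E\big)\ge\tfrac1{12}-\tfrac1{12}\hat v^TC\hat v-\tfrac13\|E\|_F^2 .$$

Substitute this in (3.5). The two negative terms are absorbed by $\frac12v^TCv\ge\frac18\hat v^TC\hat v$ and by $\chi$. $\square$

For fixed $c,\lambda,\theta$, taking $B=I$ shows that $V$ is bounded above uniformly over all bundles. Every sequence of null steps is therefore finite.

The next lemma is the only place in this section where [C] is used.

**Lemma 3.2.** *Let $(x,r,B)$ and $p$ be the solution and the multipliers at a serious step. Then*

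(i) $f(x)-\ell_p(x)\le6d\theta$;

(ii) $K(p;\gamma)\le7d+\ln\gamma+k\ln_+(\gamma G/d)$.

*Proof.* Put $e_i=f(x)-\ell_i(x)$ and $e=\sum_ip_ie_i=f(x)-\ell_p(x)$. Take $U,a$ from Lemma 2.1. By (3.1),

$$\gamma\langle a_i-a,u\rangle\le\frac{e_i}{2\theta}+2d\qquad\text{for all }u\in U,\ \|u\|\le1. \tag{3.7}$$

(i) Let $b_i=B^Tq_i\ne0$. The matrix $B$ minimizes the differentiable function defining $K(p;\gamma)$ over all invertible matrices. Setting the gradient to zero and multiplying by $B^T$ gives

$$W+B^TP^TPB=I,\qquad\text{where }W=\gamma\sum_ip_i\frac{b_ib_i^T}{\|b_i\|}.$$

Thus $0\preceq W\preceq I$ and $\|PB\|\le1$. Since $f(x)<r$, identity (2.4) gives $e\le\theta\operatorname{tr}W$.

Let $\Pi$ be the orthogonal projector onto the subspace

$$Z=\{v\in\mathbb R^{n+1}:\ Bv=(u,\langle a,u\rangle)\text{ for some }u\in U\},$$

which has codimension at most $d$. For a unit vector $v\in Z$, the corresponding $u=PBv$ has norm at most one, and $\langle b_i,v\rangle=\langle a_i-a,u\rangle$. Hence (3.7) gives $\gamma\|\Pi b_i\|\le e_i/(2\theta)+2d$. It follows that

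$$\frac e\theta\le\operatorname{tr}\big((I-\Pi)W\big)+\gamma\sum_ip_i\frac{\|\Pi b_i\|^2}{\|b_i\|}\le d+\gamma\sum_ip_i\|\Pi b_i\|\le3d+\frac e{2\theta}.$$

This proves (i).

(ii) Let $\kappa=\min\{1,d/(\gamma G)\}$, and define a linear map by

$$\tilde B(u+u',t)=\big(u+\kappa u',\ \langle a,u\rangle+t/\gamma\big),\qquad u\in U,\ u'\in U^\perp,\ t\in\mathbb R .$$

Then $\|P\tilde B\|_F^2\le n$ and $\det\tilde B\ge\kappa^k/\gamma$. Hence $\psi(\tilde B)\le\ln\gamma+k\ln_+(\gamma G/d)$. Moreover,

$$\langle q_i,\tilde B(u+u',t)\rangle=\langle a_i-a,u\rangle+\kappa\langle a_i,u'\rangle-t/\gamma,$$

so (3.7) gives $\gamma\|\tilde B^Tq_i\|\le e_i/(2\theta)+3d+1$. By (i), the $p$-average of these bounds is at most $7d$. Using $\tilde B$ in the definition of $K$ proves (ii). $\square$

### 3.3 The rate of convergence

Fix a stage and omit the index $j$. Let $\delta=6d\theta=\Delta/(4T)$. For the $t$-th serious step, with multipliers $p_t$, define

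$$w_t=\lambda(c_t-x_t),\qquad h_t=(\ell_{p_t}+g)(x_t),\qquad K_t=K(p_t;\gamma).$$

Since $x_t$ attains $D(p_t;c_t,\lambda)$, the vector $w_t$ is a subgradient of $\ell_{p_t}+g$ at $x_t$. Together with Lemma 3.2(i), this gives, for all $y$,

$$H(y)\ge(\ell_{p_t}+g)(y)\ge h_t+\langle w_t,y-x_t\rangle,\qquad H(x_t)-\delta\le h_t\le H(x_t). \tag{3.8}$$

The next lemma is the standard estimate for accelerated inexact proximal steps.

**Lemma 3.3.** *For $j=0,\dots,J$ we have $H(\bar x_j)-H^*\le\Delta_j$.*

*Proof.* On $\operatorname{dom}g$ we have $0\le f-\ell_0\le2GR$, which settles $j=0$.

Suppose that the claim holds for $j$. By [A] and [D] there is $x^*\in X^*$ with $\|x_0-x^*\|\le R_j$. Put $\alpha_t=(t+1)/2$, $v_0=x_0$ and $v_t=x_{t-1}+\alpha_t(x_t-x_{t-1})$. The definition of $c_t$ gives $\alpha_tw_t=\lambda(v_{t-1}-v_t)$.

Apply (3.8) at $y=x_{t-1}$ with weight $\alpha_t^2-\alpha_t$, and at $y=x^*$ with weight $\alpha_t$. Writing $F_t=H(x_t)-H^*$, we obtain

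$$\begin{aligned}\alpha_t^2F_t-(\alpha_t^2-\alpha_t)F_{t-1}&\le\alpha_t^2\delta+\lambda\langle v_{t-1}-v_t,v_t-x^*\rangle\\&\le\alpha_t^2\delta+\tfrac\lambda2\big(\|v_{t-1}-x^*\|^2-\|v_t-x^*\|^2\big).\end{aligned}$$

Since $\alpha_1=1$ and $\alpha_t^2-\alpha_t\le\alpha_{t-1}^2$, summation gives $F_T\le2\lambda R_j^2/T^2+T\delta$. By (3.2), this is at most $\Delta_j/2$. $\square$

We now count the null steps. Let $p_0,w_0,h_0,K_0$ be the quantities from the last serious step of the previous stage. In the first stage, let $p_0$ be the unit weight on $\ell_0$, and set $w_0=0$, $h_0=\min(\ell_0+g)$ and $K_0=K(p_0;\gamma_0)$. In both cases,

$$(\ell_{p_0}+g)(y)\ge h_0+\langle w_0,y-x_0\rangle\ \text{ for all }y,\qquad h_0\ge H^*-\Delta. \tag{3.9}$$

**Lemma 3.4.** *The number of null steps in a stage is at most $12(216\,dT+K_T-K_0)$.*

*Proof.* Let $z_t=x_t-x_{t-1}$ for $t\ge1$, and $z_0=0$. Put $\beta_t=\frac{t-1}{t+2}$ for $1\le t<T$, and $\beta_0=\beta_T=0$. Then

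$$z_t+w_t/\lambda=c_t-x_{t-1}=\beta_{t-1}z_{t-1}.$$

Taking squared norms and summing over $t$ gives the identity

$$\mathcal E\equiv-\sum_{t=1}^T\langle w_t,z_t\rangle=\sum_{t=1}^T\left[\frac{\|w_t\|^2}{2\lambda}+\frac\lambda2(1-\beta_t^2)\|z_t\|^2\right]. \tag{3.10}$$

By (3.8) at $y=x_{t-1}$, we have $\mathcal E\le H(x_0)-H(x_T)+T\delta\le\frac54\Delta$. Young's inequality and $(1-\beta_t)^2\le1-\beta_t^2$ show that $\sum_t(1-\beta_t)\langle w_t,z_t\rangle\le\mathcal E$. Consequently,

$$\sum_{t=1}^T\left[\frac{\|w_t\|^2}\lambda-\beta_t\langle w_t,z_t\rangle\right]\le4\mathcal E\le5\Delta. \tag{3.11}$$

We also have $\|w_0\|^2/(2\lambda)\le\frac52\Delta$. This is trivial in the first stage. In later stages it follows from the bound on (3.10) for the previous stage, because $\lambda_j$ is nondecreasing.

Let $\nu_t$ be the number of null steps made with center $c_t$. We apply (2.3) with $p=p_{t-1}$, together with (3.8) or (3.9) and the monotonicity of $K$ in $\gamma$. Before these null steps, the value of (2.1) is at least

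$$h_{t-1}+\beta_{t-1}\langle w_{t-1},z_{t-1}\rangle-\frac{\|w_{t-1}\|^2}{2\lambda}+\theta K_{t-1}.$$

After them, it equals $h_t+\|w_t\|^2/(2\lambda)+\theta K_t$. By Lemma 3.1, the increase is at least $\theta\nu_t/12$. Summing over $t$ and using (3.11), we get

$$\frac\theta{12}\sum_{t=1}^T\nu_t\le h_T-h_0+\frac{\|w_0\|^2}{2\lambda}+5\Delta+\theta(K_T-K_0)\le9\Delta+\theta(K_T-K_0).$$

The last step uses $h_T\le H^*+\Delta/2$ and (3.9). Since $\Delta/\theta=24dT$, the lemma follows. $\square$

**Theorem 3.1 (complexity with a moving smooth block).** *Suppose that* [A]–[D] *hold and $0<\varepsilon\le GR$. Then the output of the method satisfies $H(\bar x_J)-H^*\le\varepsilon$, and the number of oracle calls is*

$$O\left(d\ln\frac{2GR}\varepsilon+\sqrt{\frac{dLR^2}\varepsilon}+\frac{M^2R^2}{\varepsilon^2}\right). \tag{3.12}$$

*If $\mu>0$, this number is also*

$$O\left(d\ln\frac{2GR}\varepsilon+\sqrt{\frac{dL}\mu}\,\ln\Big(2+\frac{\mu R^2}\varepsilon\Big)+\frac{M^2}{\mu\varepsilon}\right). \tag{3.13}$$

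*Proof.* The accuracy follows from Lemma 3.3, since $\Delta_J\le\varepsilon$. There are $\mathcal T=\sum_{j<J}T_j\ge J$ serious steps.

When Lemma 3.4 is summed over the stages, the $K$-terms telescope. By (2.2), the initial term is at least $\min_{s>0}(\gamma_0s-\ln s)\ge\ln\gamma_0$. The final term is bounded by Lemma 3.2(ii). Their difference is therefore at most

$$7d+\ln(\gamma_{J-1}/\gamma_0)+k\ln_+(\gamma_{J-1}G/d). \tag{3.14}$$

Using $\lambda_{J-1}\ge\lambda_0\ge\varepsilon/R^2$ and $\Delta_{J-1}\ge\varepsilon$, we find

$$\frac{\gamma_{J-1}^2}{\gamma_0^2}\le\frac{\theta_0}{\theta_{J-1}}\le2^J\mathcal T,\qquad\Big(\frac{\gamma_{J-1}G}d\Big)^2\le24\mathcal T\Big(\frac{GR}\varepsilon\Big)^2\le24\cdot4^J\mathcal T.$$

Thus (3.14) is $O(d\mathcal T)$, and so is the total number of calls.

It remains to bound $\mathcal T$. By the definition of $T_j$,

$$d\mathcal T\le dJ+d\sum_{j<J}\sqrt{\frac{8\varepsilon}{\Delta_j}}+\sqrt{8dL}\sum_{j<J}\frac{R_j}{\sqrt{\Delta_j}}+192M^2\sum_{j<J}\frac{R_j^2}{\Delta_j^2}.$$

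The first sum is $O(1)$. With $R_j\le R$ the other two sums are geometric, which gives (3.12).

Now let $\mu>0$. The last sum is $O(1/(\mu\varepsilon))$. In the middle sum, the stages with $\Delta_j\ge\mu R^2$ contribute $O(\mu^{-1/2})$ in total. Each of the remaining $O(\ln(2+\mu R^2/\varepsilon))$ stages contributes at most $\sqrt{2/\mu}$. This gives (3.13). $\square$

**Remark 3.1.** Theorem 3.1 counts oracle calls. Each call requires solving the convex program (2.1), whose size grows with the bundle, and the method uses the constants in [A]–[D]. By comparison, the method of [13] solves only quadratic programs and is nearly parameter-free.

## 4 A Matching Lower Bound

We now show that the factor $\sqrt k$ is necessary already for (1.3). The construction places $k$ copies of Nesterov's chain [15] in orthogonal subspaces. Flat zones and a random rotation hide the undiscovered links, as in Woodworth and Srebro [19]. Terms of the same order appear in [3, 19] for oracles that evaluate one chosen component. Our oracle compares all the components, and we handle this extra information by a union bound.

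**Theorem 4.1.** *Let $N\ge k\ge1$, $L,R>0$ and $0\le\mu\le L/(4k)$. Let $n$ be sufficiently large, and let $g$ be the indicator function of $\{\|x\|\le R/2\}$. Consider any method, possibly randomized, that makes $N$ oracle calls at arbitrary points of $\mathbb R^n$ and outputs $\hat x$.*

*There is a maximum $f$ of $k+1$ functions, each $\mu$-strongly convex with $L$-Lipschitz gradient, that satisfies* [B] *with $G=LR$ and for which, with probability at least $1/2$,*

$$H(\hat x)-H^*\ge\begin{cases}\dfrac{kLR^2}{5000N^2},&\mu=0,\\[2ex]\dfrac{\mu R^2}{40}\exp\Big(-16N\sqrt{\dfrac\mu{kL}}\Big),&\mu>0.\end{cases}$$

*Proof.* **The instance.** Let $t=\lfloor2N/k\rfloor$ and $m=2(t+1)$, so that $m\le6N/k$. Define $q\in(0,1]$ and $b>0$ by

$$\frac{(1-q)^2}q=\frac{16k\mu}L,\qquad kb^2\sum_{i=1}^mq^{2i}=\frac{R^2}4 .$$

Then $q\ge1/6$ and $b\le3R$. For $\eta\ge0$ and $y\in\mathbb R^m$, with the convention $y_0=b$, put

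$$Q_\eta(y)=\frac L{32}\left[\sum_{i=1}^m(y_{i-1}-y_i-\eta)_+^2+(1-q)(y_m-\eta)_+^2\right].$$

This function is convex, and its gradient is $(L/4)$-Lipschitz.

Let $\{u_{ji}:1\le j\le k,\ 1\le i\le m\}$ be a uniformly random orthonormal family in $\mathbb R^n$, and write $Y_jx=(\langle u_{ji},x\rangle)_{i=1}^m$. For a small $\eta>0$ set

$$f_0(x)=\frac L2\Big(\|x\|^2-\frac{R^2}4\Big),\qquad f_j(x)=Q_\eta(Y_jx)+\frac\mu2\|x\|^2\quad(1\le j\le k),$$

and let $f=\max_{0\le j\le k}f_j$. The oracle returns the value and gradient of the active component with the smallest index.

On $\operatorname{dom}g$, all component gradients have norm at most $LR$, and $f_0\le0\le f_j$ for $j\ge1$. The gradients of $f_1,\dots,f_k$ are $(L/2)$-Lipschitz. Hence $f_0$ is the only active component outside a ball of some radius $R'\ge R$ that is independent of $n$ and of the family.

**Each call reveals at most one vector.** Fix the random bits of the method. For each sequence $(j_1,\dots,j_N)\in\{0,\dots,k\}^N$, define a simulated run as follows.

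- If $j_s=0$, answer call $s$ using $f_0$.
- If $j_s=j\ge1$ is the $i$-th occurrence of $j$, declare the vectors $u_{jl}$ with $l\le i$ revealed. Answer using $f_j$ with the coordinates $(Y_jx)_l$, $l>i$, replaced by zero.

In a simulated run, each query, and also the output, depends only on the vectors revealed earlier. Conditionally on these, every other vector of the family is uniform on the unit sphere of a subspace of dimension at least $n-km$.

Call a run *bad* if some query or output $x$ with $\|x\|\le R'$ satisfies $|\langle u_{ji},x\rangle|\ge\eta/2$ for a vector not yet revealed. The probability that a given simulated run is bad tends to zero as $n\to\infty$, uniformly over methods. For large $n$, with probability at least $1/2$, none of the $(k+1)^N$ simulated runs is bad.

On this event, the actual run coincides with the simulated run for the indices that the oracle actually selects. We verify this by induction on the calls. An answer from $f_0$ is the same in both runs. If $j\ge1$ is selected for the $i$-th time, the query has norm at most $R'$, so $|(Y_jx)_l|<\eta/2$ for $l\ge i$. Then $f_j$ and its truncation agree near $x$.

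At least $k/2$ of the indices $j\ge1$ are selected at most $t$ times. We may assume $\hat x\in\operatorname{dom}g$, since otherwise $H(\hat x)=\infty$. Each of these indices then satisfies

$$|(Y_j\hat x)_i|<\eta/2\qquad\text{for all }i>t. \tag{4.1}$$

By averaging, there is a fixed family for which this conclusion holds with probability at least $1/2$ over the random bits.

**The error.** Let $F(x)=\max_{j\ge1}Q_0(Y_jx)+\frac\mu2\|x\|^2$. On $\operatorname{dom}g$ we have $|f-F|=O(\eta)$. Here and below, the constant in $O(\eta)$ is independent of $n$ and of the family.

By the choice of $q$, the vector $y^*=(bq^i)_{i=1}^m$ is a stationary point, and hence a minimizer, of $Q_0(y)+\frac{k\mu}2\|y\|^2$. Moreover,

$$F(x)\ge\frac1k\sum_{j=1}^k\Big[Q_0(Y_jx)+\frac{k\mu}2\|Y_jx\|^2\Big],$$

with equality at $x^*=\sum_jY_j^Ty^*$. Thus $x^*$ minimizes $F$. Since $\|x^*\|=R/2$,

$$H(\hat x)-H^*\ge F(\hat x)-F(x^*)-O(\eta).$$

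If $\mu=0$, then $q=1$, $F(x^*)=0$ and $b^2=R^2/(4km)$. By (4.1) and the Cauchy–Schwarz inequality,

$$F(\hat x)\ge\frac{Lb^2}{32m}-O(\eta)=\frac{LR^2}{128km^2}-O(\eta)\ge\frac{kLR^2}{4608N^2}-O(\eta).$$

If $\mu>0$, then strong convexity, (4.1) and $m-t\ge m/2$ give

$$F(\hat x)-F(x^*)\ge\frac{\mu kb^2}4\sum_{i=t+1}^mq^{2i}-O(\eta)\ge\frac{\mu R^2}{32}q^{2t}-O(\eta).$$

Finally, $\ln(1/q)\le q^{-1/2}-q^{1/2}=4\sqrt{k\mu/L}$ and $2t\le4N/k$. Both claims follow by choosing first $\eta$ small and then $n$ large. $\square$

**Remark 4.1.** The other two terms of (3.12) are necessary by two classical bounds for deterministic methods [14].

- Minimizing convex functions that are 1-Lipschitz in the $l_\infty$ norm over $[-1,1]^k$ requires $\Omega(k\ln(1/\varepsilon))$ calls for small $\varepsilon$. These functions satisfy [C] with $U=\{0\}$. Rescaling gives $\Omega(k\ln(GR/\varepsilon))$ whenever $\varepsilon\le c_0GR/k$, where $c_0$ is an absolute constant.
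- Minimizing $M$-Lipschitz convex functions over a high-dimensional ball of diameter $R$ requires $\Omega(M^2R^2/\varepsilon^2)$ calls. These functions satisfy [C] with $U=\mathbb R^n$ and $a=0$.

Hence, for $k\ge1$, $G\ge\max\{LR,M\}$ and $\varepsilon\le c_0GR/k$, the dimension-free deterministic complexity of the class [A]–[C] equals (3.12) up to an absolute constant.

## 5 Applications

We assume [A], [B] and [D] throughout this section, and verify [C].

### 5.1 Piecewise smooth functions

Following [13, 20], say that $f$ has $d$ *smooth pieces* with constant $L$ if $\mathbb R^n$ is covered by sets $X_1,\dots,X_d$ such that

$$f(y)\le\ell_x(y)+\tfrac L2\|y-x\|^2\qquad\text{whenever }x,y\in X_i,$$

where $\ell_x$ is the linearization returned at $x$. The sets are unknown and need not be convex or connected. We require them to cover the whole space, whereas [13] requires them to cover only the feasible set.

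**Corollary 5.1.** *If $f$ has $d$ smooth pieces with constant $L$, then (3.12) and (3.13) hold with $M=0$.*

*Proof.* Fix $x$ and $\rho$. For each piece that meets the ball of radius $\rho$ about $x$, take the linearization $\ell_i$ at one point of the intersection. On this ball, $f\le\max_i\ell_i+2L\rho^2$, and each $\ell_i$ satisfies $\ell_i(x)\le f(x)$. The slopes of these functions agree on a subspace of codimension at most $d-1$. Thus [C] holds with $k=d-1$, constant $4L$ and $M=0$. $\square$

The functions in Theorem 4.1 have $k+1$ smooth pieces. Therefore, for fixed $G\ge LR$ and all sufficiently large $N$, the optimal dimension-free error after $N$ calls is

$$\Theta\left(\frac{dLR^2}{N^2}\right).$$

This holds both for functions with $d$ smooth pieces and for maxima of $d$ smooth convex functions, with or without randomization.

### 5.2 The composite model and sums of norms

Let $f=\varphi\circ F$ be convex, where $\varphi:\mathbb R^m\to\mathbb R$ is $L_\varphi$-Lipschitz. The case of linear $F$ is the composite model of [1, Section 5]. Here the method has access to neither $\varphi$ nor $F$ separately.

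**Corollary 5.2.** (i) *If the Jacobian of $F$ is $\beta$-Lipschitz, then*

$$O\Big(m\ln(2GR/\varepsilon)+\sqrt{mL_\varphi\beta R^2/\varepsilon}\Big)$$

*calls suffice.*

(ii) *If $F(x)=Ax$ and $\zeta=L_\varphi\|A\|_FR/\varepsilon\ge2$, then $O(\zeta\sqrt{\ln\zeta})$ calls suffice, independently of $m$ and $n$.*

*Proof.* (i) Take $a=0$, and let $U$ be the kernel of the Jacobian at $x$. Then [C] holds with $k=m$, $L=L_\varphi\beta$ and $M=0$.

(ii) For any $k$, take $a=0$ and let $U$ be the orthogonal complement of the $k$ leading right singular vectors of $A$, with $U=\{0\}$ if $k\ge n$. Then [C] holds with $L=0$ and $M=L_\varphi\|A\|_F/\sqrt d$. With $G=L_\varphi\|A\|_F$, the bound (3.12) becomes $O(d\ln\zeta+\zeta^2/d)$. Choose $d=\lceil\zeta/\sqrt{\ln\zeta}\rceil$. $\square$

Part (ii) covers sums of norms $f(x)=\sum_i\|A_ix+b_i\|$ with $A_i\ne0$. Put $\omega_i=\|A_i\|_F$, stack the matrices $A_i/\sqrt{\omega_i}$ to form $A$, and let $\varphi(z)=\sum_i\|\sqrt{\omega_i}\,z_i+b_i\|$. Then $L_\varphi\|A\|_F=\sum_i\|A_i\|_F$. Thus subgradients alone give the $1/\varepsilon$ dependence associated with smoothing [16], up to a factor $\sqrt{\ln\zeta}$ and with a Frobenius-norm constant.

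### 5.3 Eigenvalue minimization

Let $f(x)=\lambda_{\max}(A_0+\mathcal Ax)$, where $A_0$ is symmetric and $\mathcal A$ is a linear map into symmetric matrices with $\|\mathcal Au\|\le\beta\|u\|$. One oracle call amounts to computing one leading eigenvector.

**Corollary 5.3.** *Suppose that on $\operatorname{dom}g$ the largest eigenvalue of $A_0+\mathcal Ax$ exceeds the $(m+1)$-st by at least $\tau>0$. Then for $\varepsilon\le\beta R$,*

$$O\left(m^2\ln\frac{2\beta R}\varepsilon+\frac{m\beta R}{\sqrt{\tau\varepsilon}}\right)$$

*calls suffice.*

*Proof.* Let $\mathcal V$ be spanned by $m$ leading eigenvectors at $x$. Let $U$ consist of those $u$ for which the quadratic form of $\mathcal Au$ vanishes on $\mathcal V$. Its codimension is at most $m(m+1)/2$.

Take $u\in U$ and a unit vector $v=v_1+v_2$, with $v_1\in\mathcal V$ and $v_2\perp\mathcal V$. Since $v^T(\mathcal Au)v=v_2^T(\mathcal Au)(v+v_1)$,

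$$v^T\big(A_0+\mathcal A(x+u)\big)v\le f(x)-\tau\|v_2\|^2+2\beta\|u\|\|v_2\|\le f(x)+\frac{\beta^2}\tau\|u\|^2 .$$

Hence [C] holds with $a=0$, $L=2\beta^2/\tau$ and $M=0$. The result follows from Theorem 3.1 with $G=\beta$. $\square$
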